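# How Many Variables Can Safe Screening Fix in $\ell_0$-Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the perspective relaxation of an $\ell_0$-regularized ridge regression problem has $f$ fractional variables, and that the Gram matrix has condition number at most $\kappa$. We give a polynomial-time safe screening rule that fixes all but $f^{(c_\kappa+o(1))\log f}$ of the binary variables, where $c_\kappa=1/\big(4\log\frac{\kappa+1}{\kappa-1}\big)$. The bound is independent of the number of features, the sparsity, the response and the regularization parameters. The constant $c_\kappa$ is optimal among all polynomial-time safe rules unless NP has quasi-polynomial algorithms, and no bound polynomial in $f$ is possible unless P = NP. With a cardinality constraint in place of the $\ell_0$ penalty, no bound in terms of $f$ and $\kappa$ is possible unless FPT = W[1].

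## 1. Introduction

Two standard models of sparse regression combine a ridge penalty with an $\ell_0$ term:

$$\min_{x\in\mathbb R^n}\ \|y-Ax\|^2+\frac1\gamma\|x\|^2+\mu\|x\|_0,\tag{REG}$$

$$\min_{x\in\mathbb R^n}\ \|y-Ax\|^2+\frac1\gamma\|x\|^2\quad\text{s.t.}\quad\|x\|_0\le k.\tag{CARD}$$

Here $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $\gamma,\mu>0$. Both problems are NP-hard. Leading exact methods rely on the perspective relaxation, in which the indicator $z_i$ of feature $i$ ranges over $[0,1]$ (see, e.g., Hazimeh et al., 2022).

Atamtürk and Gómez (2020) use this relaxation for *safe screening*: an indicator is fixed whenever its reduced cost exceeds the gap between the upper and lower bounds. They also observe that, in the absence of ties in the dual solution, the relaxation is integral and solves the problem (see also Pilanci et al., 2015). We ask whether this observation is stable. *If only $f$ of the $n$ indicators are fractional, can one safely fix all but a number of them that depends on $f$ and not on $n$?*

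Safe screening has since been extended to logistic regression (Deza and Atamtürk, 2022), to branch-and-bound nodes (Guyard et al., 2022), to combinations of variables (Tan and Wang, 2025), and to semidefinite relaxations (Hou et al., 2026). These rules compare a lower bound with an incumbent value. As far as we know, none has a worst-case guarantee on the number of variables left free. Guarantees for exact algorithms are known when $A'A$ has a special sparsity pattern (Bhathena et al., 2026; Xu et al., 2026). Askari et al. (2022) and Yi and Li (2026) exploit a small number of fractional variables, but to obtain approximate solutions.

In integer programming, the model for a positive answer is *persistency*. For vertex cover (Nemhauser and Trotter, 1975) and for the roof dual of binary quadratic optimization (Hammer et al., 1984), all integral variables of the relaxation can be fixed. The perspective relaxation is not persistent. Rounding its fractional variables may force integral ones to change, and those changes may force others. The question is how many variables such a cascade can reach.

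### Contributions and outline

We answer the question when $A'A$ has condition number at most $\kappa$, with no assumption on its sparsity pattern. For (REG), we give a safe rule that leaves at most

$$\exp\big((c_\kappa+o(1))\log^2 f\big),\qquad c_\kappa=\frac{1}{4\log\frac{\kappa+1}{\kappa-1}},$$

variables free. It needs no incumbent solution, and it implies that (REG) can be solved in time $2^{O(f\log^2f)}$ times a polynomial. Under standard complexity assumptions, we then show that *no polynomial-time safe rule improves the constant $c_\kappa$*, whichever relaxations or dominance arguments it uses. The dependence on $\kappa$ is necessary, as (REG) is otherwise NP-hard with $f=1$. Finally, although the known rules for (REG) and (CARD) are closely parallel, (CARD) admits no guarantee of this kind.

Section 2 relates optimal solutions to the solution of the relaxation. Section 3 states the rule and the main results, and analyzes the rule. Section 4 constructs the hard instances, and Section 5 concludes.

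## 2. Perspective relaxation & fractional variables

Norms are Euclidean unless indicated, and logarithms are natural. For an index set $T$, let $\mathbb R^T$ be the subspace of vectors supported on $T$, let $\Pi_T$ be the projection onto it, and write $v_T=\Pi_Tv$. Let $G=A'A$ and $q(v)=v'Gv$.

The perspective formulation of (REG) is

$$\zeta_R=\min_{x\in\mathbb R^n,\ z\in\{0,1\}^n}\ \Phi(x,z):=\|y-Ax\|^2+\frac1\gamma\sum_{i=1}^n\frac{x_i^2}{z_i}+\mu\sum_{i=1}^nz_i,\tag{MIPR}$$

where $0/0=0$ and $a/0=+\infty$ for $a>0$. Allowing $z\in[0,1]^n$ gives the relaxation (CR), with value $\zeta_{CR}$. Replacing the last term of $\Phi$ by the constraint $\sum_iz_i\le k$ gives the formulation (MIPC) of (CARD) and its relaxation (CC). For an optimal solution $(x^*,z^*)$ of the relaxation at hand, put

$$F=\{i:0<z_i^*<1\},\qquad S=\{i:z_i^*=1\},\qquad f=|F|.$$

Consider (CR), and let $u=\gamma A'(y-Ax^*)$. By first-order optimality, $(x_i^*,z_i^*)$ minimizes

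$$\frac{x_i^2}{\gamma z_i}-\frac{2u_ix_i}{\gamma}+\mu z_i=\frac{(x_i-u_iz_i)^2}{\gamma z_i}+\Big(\mu-\frac{u_i^2}{\gamma}\Big)z_i$$

over $\mathbb R\times[0,1]$. Hence $x_i^*=u_iz_i^*$, with $u_i^2=\gamma\mu$ on $F$, $u_i^2\ge\gamma\mu$ on $S$, and $u_i^2\le\gamma\mu$ elsewhere. Expanding the loss around $x^*$ gives

$$\Phi(x,z)=\zeta_{CR}+q(x-x^*)+\sum_{i=1}^n\phi_i(x_i,z_i),\tag{1}$$

where

$$\phi_i(x_i,z_i)=\frac{(x_i-u_iz_i)^2}{\gamma z_i}+\Big(\mu-\frac{u_i^2}{\gamma}\Big)(z_i-z_i^*)\ge0.$$

The rule of Atamtürk and Gómez (2020) fixes $z_i=z_i^*$ if $|\mu-u_i^2/\gamma|>\bar\zeta-\zeta_{CR}$, where $\bar\zeta\ge\zeta_R$. It may fix nothing even when $f$ is small. Take $A=I$, $\gamma=\mu=1$, $y_i=3/2$ for $i\le8$, and $y_i=0$ otherwise. Then $f=8$, $\zeta_{CR}=16$ and $\zeta_R=17$. No reduced cost exceeds one, so all $n$ variables remain free.

Fix a rational $\kappa>1$. We call an instance *$\kappa$-conditioned* if it comes with a number $\ell>0$ such that $\ell I\preceq G\preceq\kappa\ell I$. Dividing the objective by $\ell$, we assume in Sections 2 and 3 that

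$$\|v\|^2\le q(v)\le\kappa\|v\|^2\quad\text{for all }v.\tag{2}$$

**Lemma 1.** *Let $(x,z)$ be optimal for (MIPR), and define*

$$\sigma=\sqrt{\frac{\mu}{\kappa+1/\gamma}},\qquad d=\frac{x-x^*}{\sigma},\qquad D=\{i\notin F:z_i\ne z_i^*\}.$$

*Then $\|d\|^2\le q(d)\le\kappa f$, and $|d_i|\ge1$ for all $i\in D$. In particular, $|D|\le\kappa f$.*

*Proof.* Modify $(x^*,z^*)$ on $F$ by setting each indicator to one and adding to $x_i^*$ the minimizer $t$ of $\kappa t^2+(t-u_i(1-z_i^*))^2/\gamma$. Since $u_i^2=\gamma\mu$, this minimum equals $\kappa\sigma^2(1-z_i^*)^2$. The modified point is feasible for (MIPR), so (1) and (2) give

$$\sigma^2q(d)\le\zeta_R-\zeta_{CR}\le\kappa\sigma^2f.$$

If $i\in D\cap S$, then $x_i=0$ and $(x_i^*)^2=u_i^2\ge\gamma\mu\ge\sigma^2$. If $i\in D\setminus S$, then $x_i^*=0$ and $z_i=1$. As a function of its $i$-th continuous argument, $\Phi$ is then a quadratic with leading coefficient $G_{ii}+1/\gamma$, minimized at $x_i$. Setting $x_i=z_i=0$ changes the objective by $(G_{ii}+1/\gamma)x_i^2-\mu$. This change is nonnegative, so $x_i^2\ge\sigma^2$. ∎

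That optimal solutions lie in an ellipsoid around $x^*$ whose size is controlled by the gap is also used by Cory-Wright and Gómez (2023). Lemma 1 shows that few integral entries of $z^*$ are wrong. It remains to locate them.

## 3. Screening guarantees for (REG) & (CARD)

We assume $f\ge1$, since otherwise the relaxation solves the problem. Define

$$R=\frac{\kappa+1}{\kappa-1},\qquad b=\frac{R^4}{R^2-1}\ge4,\qquad w_j=2b\kappa f\,R^{-2j}.$$

Let $J$ be the largest integer with $w_J\ge1$, and let $M=\lceil24bR^3(J+2)^2\rceil^2$.

The rule maintains a set $K$ of free indices and a subspace $V$ satisfying

$$\mathbb R^K\subseteq V\subseteq\mathbb R^{K\cup S}.\tag{3}$$

We write $P$ for the orthogonal projection onto the current $V$. To *release* an index $i$ is to add $i$ to $K$ and replace $V$ by $V+\mathbb Re_i$.

> **Screening rule.** Start with $K=F$ and $V=\mathbb R^F$. In rounds $j=1,\dots,J$, do the following.
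>
> (a) Compute $Y=\{i:\|PGe_i\|^2>1/(Mw_j)\}$. Replace $V$ by $V+\Pi_SGV$, and then release the indices in $Y$.
>
> (b) Make $M$ passes. In each pass, compute $\{i\notin K:\|Pe_i\|^2>1/(Mw_j)\}$ and release its elements.
>
> After round $J$, fix $z_i=z_i^*$ for every $i\notin K$.

If $S=\emptyset$, the rule repeatedly releases the features whose squared correlations with the free features add up to more than a growing threshold. In general, a change can also spread through small adjustments of many coefficients in $S$. The subspace $V$ follows these adjustments without releasing the corresponding indicators.

**Proposition 1 (Screening guarantee for REG).** *On a $\kappa$-conditioned instance, every optimal solution of (MIPR) has $z_i=z_i^*$ for all $i$ outside the final set $K$, and*

$$|K|\le f\,(5\kappa^2M^2)^J\exp\big(c_\kappa\log^2w_0\big).\tag{4}$$

*For fixed $\kappa$, the right-hand side is $\exp\big(c_\kappa\log^2f+O(\log f\log\log f)\big)$.*

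For the lower bounds, a *safe rule* is any deterministic polynomial-time algorithm that receives a rational instance with the solution of its relaxation, and fixes some indicators so that at least one optimal solution agrees with all the fixings.

**Proposition 2 (Optimality of the guarantee).** *Fix $\kappa>1$. Suppose that a safe rule for (REG) leaves at most $g(f)$ indicators free on every $\kappa$-conditioned instance.*

*(i) If $g(f)\le\exp(c\log^2f)$ for some $c<c_\kappa$ and all large $f$, then every problem in NP can be solved in time $N^{O(\log N)}$ on inputs of length $N$.*

*(ii) If $g$ is bounded by a polynomial, then P = NP.*

**Proposition 3 (No guarantee for CARD).** *Fix $\kappa>1$ and a computable function $g$. If a safe rule for (CARD) leaves at most $g(f)$ indicators free on every $\kappa$-conditioned instance, then FPT = W[1].*

Each of these three conclusions contradicts the exponential time hypothesis. We discuss running times in §3.1, prove Proposition 1 in §3.2, and prove the lower bounds in Section 4.

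### 3.1. Computational cost

*Applying the rule.* The rule uses the relaxation only through $F$ and $S$. For fixed $\kappa$, it makes $J(M+1)=O(\log^5(2f))$ steps. Each step takes $O(mn\dim V)$ arithmetic operations, where $\dim V$ is at most $n$ and is also bounded by the right-hand side of (4). The cost is thus linear in the size of $A$ when $f$ is fixed. One can maintain a basis of $V$ consisting of vectors $(\Pi_SG)^je_i$ with $j\le J$, so the bit complexity is polynomial on rational data.

*Solving the reduced problem.* By Lemma 1, an optimal $z$ is determined by its values on $F$ and a set $D\subseteq K$ with $|D|\le\kappa f$. It therefore suffices to compare $2^f(|K|+1)^{\kappa f}=2^{O(f\log^2f)}$ ridge regressions.

### 3.2. Derivation of Proposition 1

We first count the released indices. We then show that the part of an optimal solution not yet reached by the rule shrinks geometrically, until it is too small to contain an element of $D$.

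#### 3.2.1. The number of free variables

Let $N_j$ be the dimension of $V$ after round $j$, with $N_0=f$. In step (a) of round $j$,

$$\sum_i\|PGe_i\|^2=\|PG\|_F^2\le\kappa^2N_{j-1},$$

so $|Y|\le\kappa^2Mw_jN_{j-1}$. The space $V+\Pi_SGV$ has dimension at most $2N_{j-1}$, and releasing an index never increases $\dim V-|K|$. Throughout step (b), therefore,

$$\sum_{i\notin K}\|Pe_i\|^2=\dim V-|K|\le2N_{j-1},$$

and each pass releases at most $2Mw_jN_{j-1}$ indices. Since $w_j\ge1$,

$$N_j\le(2+\kappa^2Mw_j+2M^2w_j)N_{j-1}\le5\kappa^2M^2w_jN_{j-1}.$$

Moreover,

$$\sum_{j=1}^J\log w_j\le J\log w_0-J^2\log R\le\frac{\log^2w_0}{4\log R}.$$

As $|K|\le N_J$, this proves (4). The asymptotic form follows from $w_0=\Theta(f)$, $J=O(\log f)$ and $M=O(\log^4f)$.

#### 3.2.2. Truncating an optimal solution

Fix an optimal solution $(x,z)$, with $d$ and $D$ as in Lemma 1. Put $B=F\cup D$ and $C=S\setminus D$, so that $d=d_B+d_C$.

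For the analysis we select one state of the rule from each round. Let $K_0=F$, $V_0=\mathbb R^F$ and $T_0=\emptyset$. For $1\le j\le J$, consider the sets of elements of $D$ released in the $M$ passes of round $j$. Choose the pass whose set $T_j$ has the smallest $\|d_{T_j}\|$, and let $(K_j,V_j)$ be the state just before that pass. The $M$ sets are disjoint subsets of $D\setminus K_{j-1}$, so

$$\|d_{T_j}\|^2\le\|d_{D\setminus K_{j-1}}\|^2/M.\tag{5}$$

The choice of state gives, for $0\le j\le J$,

$$|v_i|\le\frac{\|v\|}{\sqrt{Mw_j}}\qquad\text{for }v\in V_j,\ i\in D\setminus(K_j\cup T_j).\tag{6}$$

For $0\le j<J$, we also have

$$K_j\cup T_j\subseteq K_{j+1},\qquad V_j+\Pi_SGV_j\subseteq V_{j+1},\tag{7}$$

and step (a) of round $j+1$ ensures that

$$|(Gv)_i|\le\frac{\|v\|}{\sqrt{Mw_{j+1}}}\qquad\text{for }v\in V_j,\ i\notin K_{j+1}.\tag{8}$$

Let $P_j$ be the orthogonal projection onto $V_j$, and define the truncation

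$$d^j=d_{B\cap K_j}+P_jd_C\in V_j.$$

By (3), $V_j=\mathbb R^{K_j}\oplus U_j$ for a subspace $U_j\subseteq\mathbb R^{S\setminus K_j}$. In particular, $P_j$ maps $\mathbb R^S$ into itself.

**Lemma 2.** *For $0\le j\le J$, we have $q(d)\le q(d^j)$.*

*Proof.* We have $d^j=d_{K_j}+v$, where $v$ is the projection of $d_{C\setminus K_j}$ onto $U_j$. Let $\hat x=x^*+\sigma d^j$, and let $\hat z$ equal $z$ on $K_j$ and $z^*$ elsewhere. Since $F\subseteq K_j$ and $v$ is supported on $S\setminus K_j$, the point $(\hat x,\hat z)$ is feasible for (MIPR). It agrees with $(x,z)$ on $K_j$, and

$$\sum_{i\notin K_j}\phi_i(\hat x_i,\hat z_i)=\frac{\sigma^2}{\gamma}\|v\|^2\le\frac{\sigma^2}{\gamma}\|d_{C\setminus K_j}\|^2\le\sum_{i\notin K_j}\phi_i(x_i,z_i).$$

The claim follows from (1) and $\Phi(x,z)\le\Phi(\hat x,\hat z)$. ∎

#### 3.2.3. A decay inequality

The next lemma turns Lemma 2 into geometric decay, and it is the source of the constant $c_\kappa$. For $t=1$ and $\eta=0$, it is a form of Wielandt's inequality. Geometric decay is classical for solutions of banded linear systems (Demko et al., 1984). Here there is no linear system, and comparisons with truncations take its place.

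**Lemma 3.** *Let $t\ge1$, let $p_0,\dots,p_t\in\mathbb R^n$, and put $v_j=p_0+\dots+p_j$. Suppose that $q(v_t)\le q(v_j)$ for all $j<t$, and that*

$$R^{2j}|p_l'p_j|\le\eta\quad(l<j),\qquad R^{2j}|p_l'Gp_j|\le\eta\quad(l\le j-2).$$

*Then $q(p_t)\le bR^{-2t}\big(q(v_t)+3t(t+1)\eta\big)$.*

*Proof.* Let $\theta=R^{-2}$. Put $\tilde p_j=p_j$ for $j<t$ and $\tilde p_t=\theta p_t$. These vectors satisfy the same bounds on inner products. We estimate

$$\Sigma=\sum_{l,j=0}^tR^{2\max(l,j)}\,\tilde p_l'G\tilde p_j$$

from both sides.

For the lower bound, let $g_\pm=\sum_j(\pm R)^j\tilde p_j$. In the expansion of $(\kappa q(g_+)-q(g_-))/(\kappa-1)$, the coefficient of $\tilde p_l'G\tilde p_j$ is $R^{l+j}$ if $l+j$ is even and $R^{l+j+1}$ if $l+j$ is odd. It equals $R^{2\max(l,j)}$ when $|l-j|\le1$, and lies in $[0,R^{2\max(l,j)}]$ otherwise. There are $t(t+1)$ ordered pairs with $l\ne j$. Using (2), we obtain

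$$\Sigma+t(t+1)\eta\ \ge\ \frac{\kappa q(g_+)-q(g_-)}{\kappa-1}\ \ge\ \frac{\kappa}{\kappa-1}\big(\|g_+\|^2-\|g_-\|^2\big).$$

Now $\kappa/(\kappa-1)\le R$, and

$$\|g_+\|^2-\|g_-\|^2=2\sum_{l+j\text{ odd}}R^{l+j}\tilde p_l'\tilde p_j\ge-\frac{2t(t+1)\eta}{R}.$$

Hence $\Sigma\ge-3t(t+1)\eta$.

For the upper bound, group the terms of $\Sigma$ by $\max(l,j)$. With $v_{-1}=0$,

$$\Sigma=\sum_{j<t}R^{2j}\big(q(v_j)-q(v_{j-1})\big)+R^{2t}\big(q(v_{t-1}+\theta p_t)-q(v_{t-1})\big).$$

Substitute the identity

$$q(v_{t-1}+\theta p_t)=\theta q(v_t)+(1-\theta)q(v_{t-1})-\theta(1-\theta)q(p_t),$$

and note that $\theta(1-\theta)=1/b$. With the nondecreasing weights $\omega_j=R^{2\min(j,t-1)}$, we get

$$\Sigma+\frac{R^{2t}}{b}q(p_t)=\sum_{j=0}^t\omega_j\big(q(v_j)-q(v_{j-1})\big)=\omega_tq(v_t)-\sum_{j<t}(\omega_{j+1}-\omega_j)q(v_j).$$

Since $q(v_j)\ge q(v_t)$, the right-hand side is at most $\omega_0q(v_t)=q(v_t)$. Combining the two bounds proves the lemma. ∎

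#### 3.2.4. Safety of the rule

*Proof of Proposition 1.* The bound (4) was proved in §3.2.1. Put $K_{-1}=\emptyset$, $P_{-1}=0$ and $d^{-1}=0$, and define the nonincreasing sequence

$$\tau_j=\|d_{B\setminus K_{j-1}}\|^2+\|(I-P_{j-1})d_C\|^2,\qquad 0\le j\le J+1.$$

We show by induction that $\tau_t\le w_t$. This suffices: it gives $\|d_{D\setminus K_J}\|^2\le w_{J+1}<1$, and then Lemma 1 yields $D\subseteq K_J\subseteq K$.

The base case is $\tau_0=\|d\|^2\le\kappa f\le w_0$. Let $1\le t\le J+1$, and assume that $\tau_j\le w_j$ for $j<t$. By monotonicity, $\tau_j\le R^2w_j$ for all $j\le t$.

Put $p_j=d^j-d^{j-1}$ for $j<t$, and $p_t=d-d^{t-1}$. Write $p_j=a_j+r_j$, where

$$a_j=d_{B\cap(K_j\setminus K_{j-1})},\qquad r_j=(P_j-P_{j-1})d_C\qquad(j<t),$$

$$a_t=d_{B\setminus K_{t-1}},\qquad r_t=(I-P_{t-1})d_C.$$

We have $\|a_j\|^2+\|r_j\|^2\le\tau_j$, with equality for $j=t$. We use three facts.

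- For $l<t$, the vector $p_l$ lies in $V_l$ and satisfies $\|p_l\|^2\le2w_l$.
- For $j\ge1$, the vector $r_j$ is supported on $S$ and is orthogonal to $V_{j-1}$.
- For $j\ge1$, the vector $a_j$ is supported on $D\setminus K_{j-1}$. Its nonzero entries have absolute value at least one, so $\|a_j\|_1\le\|a_j\|^2\le R^2w_j$.

Let $\beta=3R^3/\sqrt M$, and take $l<j\le t$. Then $p_l'p_j=p_l'a_j$. By (6), the coordinates outside $T_l$ contribute at most $\sqrt{2/M}\,R^2w_j$ in absolute value. By (7), the coordinates in $T_l$ contribute only if $j=l+1$. In that case, (5) bounds their contribution by

$$\|d_{T_l}\|\,\|p_l\|\le\sqrt{2/M}\,w_l=\sqrt{2/M}\,R^2w_j.$$

Therefore

$$|p_l'p_j|=|p_l'a_j|\le\beta w_j.\tag{9}$$

If $l\le j-2$, then $\Pi_SGp_l\in V_{l+1}\subseteq V_{j-1}$, so $p_l'Gr_j=0$. Hence, by (8),

$$|p_l'Gp_j|=|p_l'Ga_j|\le\sqrt{\frac{2w_l}{Mw_{l+1}}}\,\|a_j\|_1\le\beta w_j.\tag{10}$$

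By Lemma 2, (9) and (10), Lemma 3 applies with $v_t=d$ and $\eta=\beta w_0$. Since $q(d)\le\kappa f$, it gives

$$\|p_t\|^2\le q(p_t)\le\big(\tfrac12+3bt(t+1)\beta\big)w_t.$$

Finally, $a_t'd=\|a_t\|^2$, so

$$a_t'r_t=a_t'(p_t-d)=-\sum_{l<t}a_t'p_l.$$

Thus $|a_t'r_t|\le t\beta w_t$ by (9). We conclude that

$$\tau_t=\|p_t\|^2-2a_t'r_t\le\big(\tfrac12+4b(J+2)^2\beta\big)w_t\le w_t,$$

where the last step uses the definition of $M$. ∎

**Remark 1 (More features than observations).** The proof of safety uses (2) only for vectors supported on $F\cup S\cup D$. Suppose that optimal solutions select at most $\bar k$ features, and that (2) holds for vectors with at most $|F\cup S|+\bar k$ nonzero entries. Then the rule is still safe. The bound (4) holds with $5\kappa^2$ replaced by $5\max\{\kappa,\|G\|\}^2$, where $\|G\|$ is the spectral norm.

## 4. Hard instances

We first realize convex binary quadratic problems as regression problems. We then construct a cascade that decays at nearly the rate in Lemma 3 and can continue in many directions at every step.

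### 4.1. From binary quadratic problems to regression

**Lemma 4.** *Let $Q$ be a rational matrix with $0\prec Q\preceq2I$, and let $z^*\in[0,1)^n$ be rational and nonzero. In polynomial time, one can construct rational $A,y,\gamma,\mu$ with $A'A=Q$ such that:*

*(a) the unique optimal solution of (CR) is $x=z=z^*$;*

*(b) every optimal $z$ of (MIPR) minimizes $(z-z^*)'Q(z-z^*)$ over $\{0,1\}^n$.*

*If $k=\sum_iz_i^*$ is an integer, the same holds for (CC) and (MIPC), with the minimum in (b) taken over binary vectors with exactly $k$ ones.*

*Proof.* Gaussian elimination writes $Q$ as a sum of terms $\pi vv'$, with rational $v$ and rational $\pi>0$. Every power of two is a square or twice a square. So if $\pi=\pi_1\pi_2/\pi_2^2$ with positive integers $\pi_1,\pi_2$, the binary expansion of $\pi_1\pi_2$ writes $\pi$ as a sum of polynomially many rational squares. This gives a rational $A$ with $A'A=Q$.

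Let $\Delta$ be a positive integer of polynomial length such that $\Delta\,q(z-z^*)$ is integral for all binary $z$, and let $\lambda=21n\Delta$. Put $u_i=1$ if $z_i^*>0$, and $u_i=1-\lambda^{-2}$ otherwise. Set

$$\mu=1/\gamma=\lambda,\qquad y=Az^*+\lambda AQ^{-1}u.$$

Up to an additive constant, $\Phi(x,z)$ equals

$$q(x-z^*)+\lambda\sum_i\frac{(x_i-u_iz_i)^2}{z_i}+\lambda\sum_i(1-u_i^2)z_i.\tag{11}$$

This expression is nonnegative and vanishes only at $x=z=z^*$, which proves (a).

For binary $z$, let $v_i=u_iz_i-z_i^*$. The minimum over $x$ of the first two terms of (11) is at most $q(v)$. It is at least

$$\min_e\Big(q(v+e)+\frac\lambda2q(e)\Big)=\frac{\lambda}{\lambda+2}\,q(v).$$

Furthermore, $q(v)\le2n$, $|q(v)-q(z-z^*)|\le4n/\lambda^2$, and the last term of (11) is at most $2n/\lambda$. The minimum of (11) over $x$ is therefore within $10n/\lambda<1/(2\Delta)$ of $q(z-z^*)$. This proves (b).

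For the cardinality constrained problems, the objective is (11) plus $\lambda(k-\sum_iz_i)$, up to a constant. The added term is nonnegative and vanishes at $z^*$. It is at least $\lambda>2n+1$ for binary $z$ with fewer than $k$ ones, so no such $z$ is optimal. Both conclusions follow as before. ∎

In these instances, $u_i^2$ attains its largest value $\gamma\mu$ exactly on $F$. The lower bounds therefore also hold when $f$ is replaced by the number of tied variables in the dual solution.

**Remark 2 (A condition number is needed).** Given a graph on $\{1,\dots,s\}$ with nonempty edge set $E$, let $z_0^*=1/2$ and $z_i^*=0$ for $i\ge1$. Put $\xi_0=2z_0-1$ and $\xi_i=2z_i-\xi_0$. For small $\nu>0$,

$$\sum_{i=0}^s\xi_i^2+\nu\sum_{ij\in E}\xi_i\xi_j$$

is a positive definite form in $z-z^*$. Its binary minimizers have $z_0=1$ and encode maximum cuts. Maximum cut is NP-hard (Garey et al., 1976). After scaling the form, Lemma 4 shows that (REG) is NP-hard with $f=1$.

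### 4.2. Derivation of Proposition 2

We combine many subproblems into one instance, as in the composition technique of Bodlaender et al. (2009). A rule that fixes too many variables must discard one of the subproblems. Repeating this prunes a self-reduction, in the manner of Selman (1979). See Fernau et al. (2016) for related lower bounds on preprocessing under P ≠ NP.

*A tree of blocks.* Choose rationals $\rho\in(0,R^{-2})$ and $\epsilon\in(0,1/2)$, and let $\alpha=(1-2\epsilon)\rho$. For part (i), choose them so that $1/(2\log(1/\alpha))>c$. This is possible because $c<c_\kappa=1/(2\log R^2)$.

Let $s$ be a large power of two, and let $h\ge1$ be an integer with $\alpha^hs\ge2/\epsilon$. Put $n_0=H_0=s$. For $1\le j<h$, let $H_j$ be the power of two in $[\epsilon\rho n_{j-1},2\epsilon\rho n_{j-1})$, and let $n_j$ be the largest multiple of $H_j$ not exceeding $\rho n_{j-1}$. Put $n_h=1$. By induction, for $0\le j<h$,

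$$n_j\ge\alpha^js,\qquad H_j\ge\epsilon n_j\ge2,\qquad n_{j+1}\le\rho n_j.$$

Take a rooted tree of depth $h$ in which each node at depth $j<h$ has $H_j-1$ children. Its number of leaves $L$ satisfies

$$\prod_{j=0}^{h-1}\frac{\epsilon\alpha^js}{2}\le L\le s^h.\tag{12}$$

A node $v$ at depth $|v|$ carries a block of $n_{|v|}$ variables, with indicator vector $\mathbf 1_v$. A leaf $v$ thus carries a single variable $z_v$. There are also $s$ *vertex variables* $z_1,\dots,z_s$ outside the tree. Let $z^*$ equal $1/2$ on the root block and on the vertex variables, and zero elsewhere. Then $f=2s$.

To each non-root node $v$, assign a vector $\chi_v$ with entries $\pm1$ on the block of its parent and zeros elsewhere. We require the vectors of siblings to be orthogonal to each other and to the indicator of the parent block. For a parent at depth $j$, take the nonconstant rows of the Sylvester–Hadamard matrix of order $H_j$ and repeat every entry $n_j/H_j$ times. Define

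$$Q_0=I-\sum_{v\ne\text{root}}\frac{\chi_v\mathbf 1_v'+\mathbf 1_v\chi_v'}{n_{|v|-1}}.$$

All the vectors $\chi_v$ and $\mathbf 1_v$ in this sum are pairwise orthogonal. The eigenvalues of $Q_0$ are therefore $1$ and $1\pm\sqrt{n_j/n_{j-1}}$, and they lie in $[1-\sqrt\rho,1+\sqrt\rho]$. For binary $z$,

$$(z-z^*)'Q_0(z-z^*)=\frac s2+\sum_{v\ne\text{root}}(\mathbf 1_v'z)\Big(1-\frac{2\chi_v'z}{n_{|v|-1}}\Big).\tag{13}$$

We have $\chi_v'z\le n_{|v|-1}/2$. Equality holds exactly when the ones in the parent block are at the positive entries of $\chi_v$. In that case we say that the parent *points to* $v$. Each summand in (13) is either zero or at least $2/s$.

Call $z$ *consistent* if all summands vanish, that is, if every nonzero non-root block is pointed to by its parent. A block points to at most one child, and a zero block points to none. By induction on the depth, a consistent $z$ has at most one nonzero block at each depth. In particular, at most one leaf variable equals one. Conversely, for any leaf $v$ and any values of the vertex variables, pointing along the path to $v$ gives a consistent $z$ with $z_v=1$.

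*Encoding a list of partial cuts.* Consider a graph on $\{1,\dots,s\}$ with edge set $E$, and write $\xi_i=2z_i-1$. Maximum cuts are the minimizers of $\sum_{ij\in E}\xi_i\xi_j$. Let $1\le r\le s$, and suppose that each leaf $v$ is given a *prefix* $\pi_v\in\{\pm1\}^r$. The function

$$W(z)=\sum_{ij\in E}\xi_i\xi_j-s^2\sum_{\text{leaves }v}z_v\sum_{i=1}^r\pi_{v,i}\,\xi_i$$

equals $(z-z^*)'Q_1(z-z^*)$ for a symmetric matrix $Q_1$.

Let $Q=Q_0+\nu Q_1$. Here $\nu>0$ is a rational of polynomial length, chosen so that $\nu\|Q_1\|\le1/R-\sqrt\rho$ and $\nu|W(z)|<1/s$ for all binary $z$. The eigenvalues of $Q$ lie in $[1-1/R,1+1/R]$, and the ratio of these endpoints is $\kappa$. Lemma 4 thus gives a $\kappa$-conditioned instance of (REG) with $f=2s$. Its columns have unit norm, since $Q$ has unit diagonal.

By (13) and the choice of $\nu$, every optimal $z$ is consistent and minimizes $W$ among consistent vectors. On consistent vectors, the double sum in $W$ equals $r$ if some leaf $v$ has $z_v=1$ and $\xi$ extends $\pi_v$. Otherwise it is at most $r-1$. Since $s^2>2|E|$, we obtain the following property.

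> $(\ast)$ In every optimal solution, exactly one leaf $v$ has $z_v=1$. The cut $\xi$ extends $\pi_v$ and is largest among all cuts that extend any of the $L$ prefixes.

*Proof of Proposition 2.* Given a maximum cut instance, add isolated vertices so that their total number $s$ is a sufficiently large power of two.

In case (i), take the largest admissible $h$, so that $h=\log s/\log(1/\alpha)-O(1)$. By (12),

$$\log L\ge\frac{\log^2s}{2\log(1/\alpha)}-O(\log s),\qquad L\le s^{O(\log s)}.$$

In case (ii), take a constant $h$ larger than the degree of the polynomial bounding $g$, so that $L=\Theta(s^h)$. In both cases, $L\ge2$ and $L>g(2s)$ for large $s$.

Given any $L$ prefixes of equal length, build the instance above and apply the safe rule. Since $L>g(2s)$, the rule fixes some leaf variable $z_v$. If it fixes $z_v=0$, discard $\pi_v$. If it fixes $z_v=1$, discard the other $L-1$ prefixes. Some optimal solution agrees with the fixing, and the prefix of its leaf is kept. By $(\ast)$, the value of the largest cut extending one of the prefixes is unchanged.

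Now start with the list containing only the empty prefix. For $r=1,\dots,s$, extend every listed prefix in both possible ways. Then, while the list has at least $L$ members, apply the preceding step to $L$ of them. The list always has fewer than $2L$ members and always contains a prefix of a maximum cut. At the end it contains a maximum cut.

The procedure calls the rule at most $sL$ times, on instances of size polynomial in $sL$. It therefore solves maximum cut in time $s^{O(\log s)}$ in case (i), and in polynomial time in case (ii). Both conclusions follow from the NP-hardness of maximum cut. ∎

### 4.3. Derivation of Proposition 3

Lemma 2 has no counterpart for (CARD), because a truncation may violate the cardinality constraint. Rounding down fractional variables makes room for features that are orthogonal to all of them. The following construction shows that no rule can avoid this difficulty.

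*Proof of Proposition 3.* Deciding whether a graph has an independent set of size $k$ is W[1]-hard with parameter $k$ (Downey and Fellows, 1995). Let the graph have $s\ge k$ vertices and adjacency matrix $\Gamma$.

Fix a rational $\kappa_1$ with $1<\kappa_1<\min\{\kappa,2\}$ and a positive integer $a$ with $\kappa_1(1-2/a)>1$. Take $f=ak$ variables with $z_i^*=1/a$, and one variable with $z_i^*=0$ for each vertex. Then $\sum_iz_i^*=k$. Let

$$Q=\begin{pmatrix}\kappa_1I_f&0\\0&I_s+\nu\Gamma\end{pmatrix},\qquad\nu=\frac1s\min\Big\{\kappa_1-1,\ 1-\frac{\kappa_1}{\kappa}\Big\}.$$

The eigenvalues of $Q$ lie in $[\kappa_1/\kappa,\kappa_1]$. Lemma 4 gives a $\kappa$-conditioned instance of (CARD) with $ak$ fractional variables.

Suppose that a binary $z$ selects $j$ of the first $f$ variables and a set $X$ of $k-j$ vertices spanning $e(X)$ edges. Then

$$(z-z^*)'Q(z-z^*)=k+\frac{\kappa_1k}{a}+\Big(\kappa_1\Big(1-\frac2a\Big)-1\Big)j+2\nu\,e(X).$$

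This is at least $k+\kappa_1k/a$, with equality exactly when $j=0$ and $X$ is independent. Any optimal solution therefore decides the independent set problem. After screening, one is found by comparing at most $2^{g(ak)}$ ridge regressions. This is a fixed-parameter algorithm in $k$, so FPT = W[1]. ∎

## 5. Conclusion

For well-conditioned $\ell_0$-regularized regression, the number of fractional variables in the perspective relaxation controls how many variables screening must leave free. Under the exponential time hypothesis, the best polynomial-time guarantee is $\exp((c_\kappa+o(1))\log^2f)$, and the cardinality constrained problem has no comparable guarantee.

These are worst-case results. The parameter $M$ is conservative, and we have not tested the rule computationally. It can be combined with reduced-cost screening, since both preserve every optimal solution. The hard instances use a strong ridge penalty, and it remains open whether a better guarantee holds when $\gamma\ell$ is bounded away from zero.

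## References

Askari, A., d'Aspremont, A., and El Ghaoui, L. Approximation bounds for sparse programs. *SIAM Journal on Mathematics of Data Science*, 4, 2022.

Atamtürk, A. and Gómez, A. Safe screening rules for $\ell_0$-regression. arXiv:2004.08773, 2020.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.

Bodlaender, H. L., Downey, R. G., Fellows, M. R., and Hermelin, D. On problems without polynomial kernels. *Journal of Computer and System Sciences*, 75, 2009.

Cory-Wright, R. and Gómez, A. Efficient cross-validation for sparse linear regression. arXiv:2306.14851, 2023.

Demko, S., Moss, W. F., and Smith, P. W. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

Deza, A. and Atamtürk, A. Safe screening for logistic regression with $\ell_0$–$\ell_2$ regularization. arXiv preprint, 2022.

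Downey, R. G. and Fellows, M. R. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

Fernau, H., Fluschnik, T., Hermelin, D., Krebs, A., Molter, H., and Niedermeier, R. Diminishable parameterized problems and strict polynomial kernelization. arXiv:1611.03739, 2016.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

Guyard, T., Herzet, C., and Elvira, C. Node-screening tests for the $\ell_0$-penalized least-squares problem. In *IEEE International Conference on Acoustics, Speech and Signal Processing*, 2022.

Hammer, P. L., Hansen, P., and Simeone, B. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28, 1984.

Hazimeh, H., Mazumder, R., and Saab, A. Sparse regression at scale: Branch-and-bound rooted in first-order optimization. *Mathematical Programming*, 196, 2022.

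Hou, D., Nguyen, T. P. D., Toh, K.-C., and Wang, G. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894, 2026.

Nemhauser, G. L. and Trotter, L. E. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 8, 1975.

Pilanci, M., Wainwright, M. J., and El Ghaoui, L. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151, 2015.

Selman, A. L. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.

Tan, H. and Wang, G. Screening cut generation for sparse ridge regression. arXiv:2505.01082, 2025.

Xu, T., Fattahi, S., Gómez, A., and Küçükyavuz, S. Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385, 2026.

Yi, S. and Li, Y. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.
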